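# The Optimal Iteration Complexity of Over-parameterized Matrix Sensing by Factored Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many iterations are needed to recover an $n\times n$ matrix of rank at most $r_\star$ from $m=snr_\star$ Gaussian measurements through a factorization $LR^\top$. Our lower bound holds for every method that uses the measurement matrices only through their products with its factors. This includes gradient descent with any right preconditioner, alternating least squares and Gauss–Newton. Over a wide range of parameters, the optimal number of iterations for relative error $\epsilon$ is of order

$$\frac{\log n}{\log(s\Lambda)}\,\min\Big\{r_\star,\ 1+\frac{\log(1/\epsilon)}{\log(s\Lambda)}\Big\},\qquad \Lambda=\min\{r_\star,\log(1/\epsilon)\}.$$

In particular, at near-optimal sample size no factored method attains $O(\log n+\log(1/\epsilon))$ uniformly in the rank and the condition number. The reason is that an undiscovered large singular value masks the smaller ones, so each scale of the spectrum requires its own search. For fixed rank and growing $s$ we also find the leading constant: ill-conditioning multiplies the optimal cost by exactly $r_\star$, and alternating preconditioned gradient descent with random restarts attains this cost.

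## 1 Introduction

In matrix sensing we observe $y_i=\langle A_i,X_\star\rangle$ for $i\le m$, written $y=\mathcal A(X_\star)$, and seek the low-rank matrix $X_\star\in\mathbb R^{n\times n}$. The standard nonconvex approach chooses a width $r\ge r_\star$ and minimizes

$$f(L,R)=\tfrac12\|\mathcal A(LR^\top)-y\|_2^2,\qquad L,R\in\mathbb R^{n\times r}.$$

One would like a single method with three properties.

- **Insensitivity to conditioning.** Neither the sample size nor the iteration count grows with the condition number $\kappa$ of $X_\star$.
- **Tolerance of over-parameterization.** Only an upper bound on the rank is needed.
- **Random initialization.** No estimate of $X_\star$ has to be supplied.

Our starting point is the manuscript [APGD], which proposes alternating preconditioned gradient descent (APGD) for this purpose. It asserts that $O(\log(r/\epsilon))$ iterations suffice under a constant restricted isometry constant. It attributes the term $\log\kappa\cdot\log(\kappa n)$ in the bound of Xu et al. (2023) to their small initialization.

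The proof in [APGD] has a gap. Its inequality (8) uses $\|GQ\|_F\ge\sigma_{\min}(Q)\|G\|_F$, which fails for tall $Q$. The related paper of Liu et al. (2025) uses a spectral start and leaves global convergence open. A better proof or a better preconditioner might still have reached the goal, so we ask: **what is the smallest number of iterations that any factored method can achieve on ill-conditioned targets?**

### 1.1 Our contribution

**Theorem 1.** *(Informal) Let $m=Cnr_\star$, with $C$ a large constant and $\log n\le r_\star\le r\le\sqrt n$. To reach relative error $1/n$ on every target of rank at most $r_\star$, the best factored method needs*

$$\Theta\big((\log n/\log\log n)^2\big)$$

*iterations. A count of $O(\log n)$ becomes possible exactly when $m\ge nr_\star\exp(\Omega(\sqrt{\log n}))$.*

The paper has three main results.

- We prove a lower bound for Gaussian measurements that allows unlimited memory and computation between iterations. It disproves the rate asserted in [APGD], and shows that no change of step size, damping or preconditioner can restore it.
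- We prove a matching upper bound, down to the optimal sample size $m\asymp nr_\star$.
- We find the leading constant for fixed rank, and show that APGD with restarts attains it.

Table 1: Iteration counts for Gaussian measurements.

| Work | Samples | Start | Iterations |
|---|---|---|---|
| Lee & Stöger (2023), rank one | $n\,\mathrm{polylog}\,n$ | random | $O(\log n+\log\frac1\epsilon)$ |
| Xu et al. (2023) | $nr_\star^2\,\mathrm{poly}(\kappa)$ | small random | $O(\log\kappa\log(\kappa n)+\log\frac1\epsilon)$ |
| Li & Huang (2026) | $nr_\star\kappa^2$ | spectral, not counted | $O(\log\frac{r_\star}\epsilon)$ |
| [APGD], as asserted | $nr$ | random | $O(\log\frac r\epsilon)$ |
| This paper | $snr_\star$, any $\kappa$ | counted | the order in (2), necessary and sufficient |

## 2 Related Work

**Ill-conditioning.** ScaledGD (Tong et al., 2021) and PrecGD (Zhang et al., 2021) have local rates free of $\kappa$. The analyses with sample size linear in the rank by Stöger & Zhu (2024) and Li & Huang (2026) pay a factor $\kappa^2$ in samples. Stagewise methods reduce the dependence on $\kappa$ by treating one scale at a time (Jain et al., 2013; Hardt & Wootters, 2014; Cai et al., 2026). Gradient descent from a small start also learns incrementally (Jin et al., 2023). We show that such sequential behavior is unavoidable.

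**Projected methods.** Singular value projection (Jain et al., 2010) needs only $O(\log(1/\epsilon))$ iterations, each containing a truncated SVD. Hegde et al. (2016) allow approximate projections. Our upper bounds combine this idea with randomized subspace iteration (Halko et al., 2011) and variable projection (Golub & Pereyra, 1973). The additional work lies in showing that few projections are needed.

**Lower bounds.** The closest work is Simchowitz et al. (2018). They use likelihood ratios to show that adaptive queries to a spiked Gaussian matrix increase the overlap with the spike at most geometrically, and we adopt this strategy. Other matrix–vector lower bounds concern approximating one given matrix (Bakshi & Narayanan, 2023; Zhang et al., 2026). Celentano et al. (2020) treat general first-order methods for a bounded number of iterations. In our problem, the effective noise is the undiscovered part of the signal, and it shrinks as the method proceeds. This makes the costs of different scales add. We know of no earlier algorithm-independent iteration bound of this kind for matrix sensing.

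## 3 Main Results

### 3.1 Preliminaries

**Notations.** $P_S$ is the orthogonal projector onto a subspace $S$, and $P^\perp=I-P$. A best rank-$j$ approximation of $X$ is written $[X]_j$. The condition number is the ratio of the largest to the smallest nonzero singular value. The letters $c,C,C_0,C_1$ denote positive absolute constants, which we have not optimized.

The operator $\mathcal A$ is *Gaussian* if the entries of all $A_i$ are independent $N(0,1/m)$ variables. We put $s=m/(nr_\star)$.

**Definition 3.1.** *$\mathcal A$ has the $(k,\delta)$-RIP if $\big|\|\mathcal A(Z)\|_2^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2$ whenever $\operatorname{rank}Z\le k$.*

By polarization, the RIP implies

$$|\langle\mathcal A(Y),\mathcal A(Z)\rangle-\langle Y,Z\rangle|\le\delta\|Y\|_F\|Z\|_F\quad\text{if }\operatorname{rank}Y+\operatorname{rank}Z\le k.\tag{1}$$

**Lemma 1** (Candès & Plan, 2011). *Let $0<\delta\le1$ and $m\ge Cnk/\delta^2$. A Gaussian operator on matrices with at most $n$ rows and columns has the $(k,\delta)$-RIP with probability at least $1-2e^{-c\delta^2m}$.*

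**Definition 3.2.** *A factored method of width $r$ is given $y$, the problem parameters and a random seed. In round $t$ it chooses $L_t,R_t\in\mathbb R^{n\times r}$ as measurable functions of everything it has seen, and receives*

$$A_iR_t\quad\text{and}\quad A_i^\top L_t\qquad(i=1,\dots,m).$$

*After $T$ rounds it outputs an arbitrary matrix $\widehat X$.*

A round reveals the whole Jacobian of $(L,R)\mapsto\mathcal A(LR^\top)$. An iteration of gradient descent, ScaledGD or Gauss–Newton therefore costs one round. An iteration of APGD or alternating least squares costs two. Momentum, regularization and a change of loss cost nothing extra.

### 3.2 Main theorems

**Theorem 2** (Lower bound). *Let $\mathcal A$ be Gaussian, $n\ge3$, $s\ge C_0$ and $1\le K\le r_\star\le r$. Put*

$$\Gamma=2400sK^2,\qquad \kappa=\Gamma^{(K-1)/2},\qquad q=\left\lfloor\frac{\log\big(n/(2400rK^2\log n)\big)}{\log\Gamma}\right\rfloor .$$

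*Let $X_\star$ be positive semidefinite and independent of $\mathcal A$, with uniformly random eigenvectors. Let its nonzero eigenvalues be proportional to $\Gamma^{-(j-1)/2}$, $j\le K$, each with multiplicity $\lfloor r_\star/K\rfloor$. Then every factored method of width $r$ that uses fewer than $Kq$ rounds satisfies*

$$\|\widehat X-X_\star\|_F>\frac{\|X_\star\|_F}{3\kappa}$$

*with probability at least $1-3/n$.*

For the upper bound, write

$$\rho(X)=\|\mathcal A(X)-y\|_2,\qquad M(X)=X-\mathcal A^*(\mathcal A(X)-y).$$

---
**Algorithm 1** APGD with restarts

**Input:** width $r$, ratio $\theta$, depth $k$, accuracy $\epsilon$. **Initialization:** $X=0$.

While $\rho(X)>\epsilon\|y\|_2/2$, perform the following pass.

1. Compute $X'=M(X)P_{\operatorname{row}(X)}$ and $X''=P_{\operatorname{col}(X')}M(X')$.
2. If $\rho(X'')\le\theta\rho(X)$, set $X\leftarrow X''$.
3. Otherwise *restart*. Put $M=M(X)$, draw a standard Gaussian $\Omega\in\mathbb R^{n\times r}$, and set $X\leftarrow PM$, where $P$ projects onto the range of $(MM^\top)^kM\Omega$.
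---

Line 1 is an APGD iteration with unit step and zero damping, expressed through $X=LR^\top$. Lines 1 and 2 take at most three rounds. A restart takes $2k+2$ more.

**Theorem 3** (Upper bound). *Let $X_\star\ne0$ have rank at most $r_\star\le r/2$ and condition number $\kappa$. Suppose $\mathcal A$ has the $(3r,\delta)$-RIP, where $0<\delta\le\theta^3$ and $\theta\le1/100$. Put*

$$Q=\frac{\log(8000nr^7)}{\log(\theta^4/\delta^2)},\qquad N=\left\lceil\frac{\log(2/\epsilon)}{\log(1/\theta)}\right\rceil,\qquad N_\kappa=\left\lceil\frac{\log(6\kappa\sqrt{r_\star})}{\log(1/\theta)}\right\rceil,$$

*where $0<\epsilon<1$, and take the least $k\ge0$ with $2k+1\ge Q$. With probability at least $0.9$, Algorithm 1 reaches $\|X-X_\star\|_F\le\epsilon\|X_\star\|_F$ within*

$$3N+(Q+3)\min\{r_\star,N,N_\kappa\}$$

*rounds.*

Now let $\mathcal A$ be Gaussian. Define $T^\star$ as the least number of rounds in which some factored method of width $r$ reaches relative Frobenius error $\epsilon$, with probability at least $2/3$, for each target of rank at most $r_\star$.

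**Theorem 4** (Optimal complexity).

*(a) Let $r_\star\le r\le\sqrt n$, $C_1\le s\le n^{1/4}$ and $n^{-10}\le\epsilon\le1/3$. Put $\Lambda=\min\{r_\star,\log(1/\epsilon)\}$. Then, up to absolute constants,*

$$T^\star\asymp\frac{\log n}{\log(s\Lambda)}\,\min\Big\{r_\star,\ 1+\frac{\log(1/\epsilon)}{\log(s\Lambda)}\Big\}.\tag{2}$$

*(b) Fix $r_\star$ and $r\ge2r_\star$. Let $n,s\to\infty$, with $\epsilon\le s^{-r_\star/2}$ and $\log(1/\epsilon)=o(\log n)$. Then*

$$T^\star=(1+o(1))\,r_\star\frac{\log n}{\log s}.$$

*If the targets are restricted to a bounded condition number, the optimum is instead $(1+o(1))\log n/\log s$. Algorithm 1 attains both values.*

Theorem 1 is part (a) with $\epsilon=1/n$.

**Remark 3.1** (Consequence for APGD). With a Gaussian start, the error law of APGD depends on $X_\star$ only through its singular values. Theorem 2 therefore applies to *every* target with the stated spectrum. Take $r=2r_\star$ and $s$ a large constant, so that the RIP assumption of [APGD] holds with high probability. The case $K=r_\star=1$ already contradicts its bound $O(\log(r/\epsilon))$. Larger $K$ also excludes the natural correction $O(\log(n/\epsilon))$.

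**Remark 3.2** (Width and sample size). The width enters Theorem 2 only through $n/r$, so increasing it to $n^{0.9}$ changes the bound only by a constant factor. The earlier guarantees in Table 1 are consistent with Theorem 2: they assume rank one or $s\ge\mathrm{poly}(\kappa)$, and then $K=O(1)$.

**Remark 3.3** (Scope). We count rounds, not arithmetic operations. A method that forms a dense gradient and is given its exact SVD lies outside Definition 3.2. If that SVD is computed by power or Lanczos iterations, the method is covered, and each block product counts as a round.

## 4 Proof Sketch

### 4.1 What a method has seen

We set up the proof of Theorem 2. Fix the method's seed. We may assume that $q\ge1$ and $T=Kq-1$.

Put $p=\lfloor r_\star/K\rfloor$ and $d=\lfloor n/K\rfloor$. Split $\mathbb R^n$ into $K$ coordinate blocks, each of dimension at least $d$. Independently for each $j$, let $U_j$ be a uniformly random orthonormal $p$-frame in block $j$. Set

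$$X_\star=\sum_{j=1}^Kw_jB_j,\qquad B_j=U_jU_j^\top/\sqrt p,\qquad w_j=\Gamma^{-(j-1)/2}.$$

Conjugating by an independent uniform rotation gives the target of Theorem 2. Revealing that rotation can only help the method, and the law of $\mathcal A$ is rotation invariant. It thus suffices to treat this block target.

We treat the output as one more query. Let $Y$ be a best rank-$p$ approximation of the last diagonal block of $\widehat X$. Let $L_{T+1}$ span its columns, and put $R_{T+1}=0$.

Project every column of $L_1,R_1,\dots,L_t,R_t$ onto every block, and let $P_t$ project onto the span of the resulting vectors. Then $P_0=0$, and $P_t$ is block diagonal with rank at most $2rt$ in each block. Define

$$\mathcal P_t(Z)=Z-P_t^\perp ZP_t^\perp,\qquad h_j(t)=\|P_tU_j\|_F^2/p .$$

The map $\mathcal P_t$ is the orthogonal projector onto a space of matrices $\mathcal T_t$, which increases with $t$. The history $H_t=(y,\mathcal A|_{\mathcal T_t})$ determines the first $t$ answers, and hence $P_{t+1}$.

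### 4.2 Growth of the overlaps

Write $y=\mathcal A(\mathcal P_tX_\star)+\mathcal A(\mathcal P_t^\perp X_\star)$. The second term involves only unseen entries of the $A_i$, so it acts as noise. Any component with small overlap $h_l$ contributes almost all of its energy $w_l^2$ to this noise. The next lemma turns this observation into an inequality.

**Lemma 2.** *Let $\nu=76rK^2(\log n)/n$. With probability at least $1-3/n$, the following holds for all $0\le t\le T$ and $j,l\le K$. If $h_j(t)\le1/14$ and $h_l(t)\le1/14$, then*

$$h_j(t+1)\le\nu+\frac\Gamma2\,\frac{w_j^2}{w_l^2}\,h_j(t).$$

Each component therefore passes through two stages.

**Stage 1.** While component $j-1$ is undiscovered, take $l=j-1$. The multiplier is $1/2$, so $h_j$ stays below $2\nu$.

**Stage 2.** Afterwards take $l=j$. The bound on $h_j$ grows by at most a factor $\Gamma$ per round, so discovery takes $q$ more rounds.

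The main difficulty in Lemma 2 is that the queries depend on $y$, and hence on the noise. We handle this by comparing three likelihoods, in which component $j$ is deleted, kept and doubled. The uncontrolled cross term cancels in the second difference of their logarithms.

## 5 Conclusion

Preconditioning removes the condition number from the local rate, but it cannot remove the cost of finding the scales of the spectrum one after another. Theorem 4 gives this cost and its trade-off with the sample size. Two questions remain open: the analogue for matrix completion, and the complexity when a few exact SVDs are free.

## A Proof of Lemma 2

The assumption $q\ge1$ gives $K^2\log n\le n$ and $p<d$. We also have $q\le\log n$, $d\ge n/(2K)$ and $p\ge r_\star/(2K)$.

### A.1 The likelihood of a history

Let $\phi_v$ be the density of $N(0,vI_m/m)$ for $v>0$, and put $\phi_v=0$ for $v\le0$. Let $W=\sum_jw_j^2$, which equals $\|X_\star\|_F^2$ and is not random. For any matrix $Z$, define the following function of $H_t$:

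$$\ell_t(Z)=\phi_{W-\|\mathcal P_tZ\|_F^2}\big(y-\mathcal A(\mathcal P_tZ)\big).$$

Let $\mathbb Q$ be the $\sigma$-finite measure obtained by running the same method with $y$ drawn from Lebesgue measure and with an independent Gaussian $\mathcal A$. It does not involve the target. Put $\beta_t=\|\mathcal P_t^\perp X_\star\|_F^2$.

**Lemma 3.** *(i) For every fixed $Z$, $\int\ell_t(Z)\,d\mathbb Q\le1$.*

*(ii) Given $X_\star$, the law of $H_t$ restricted to $\{\beta_t>0\}$ has density $\ell_t(X_\star)$ with respect to $\mathbb Q$.*

*Proof.* We use the standard conditioning property of Gaussians. Suppose $\mathcal A$ has been observed on a sequence of subspaces, each determined by the earlier observations. Then its restriction to the orthogonal complement of their sum is conditionally a fresh Gaussian operator.

Let $\mathcal D=\mathcal T_t\cap\mathcal T_{t-1}^\perp$, which is determined by $H_{t-1}$.

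(i) Under $\mathbb Q$ and given $H_{t-1}$, the vector $\mathcal A(P_{\mathcal D}Z)$ has law $N(0,\|P_{\mathcal D}Z\|_F^2I_m/m)$. If $W>\|\mathcal P_tZ\|_F^2$, Gaussian convolution shows that the conditional mean of $\ell_t(Z)$ is $\ell_{t-1}(Z)$. Otherwise $\ell_t(Z)=0$. Finally, $\ell_0(Z)=\phi_W(y)$ integrates to one.

(ii) The claim holds at $t=0$. Put $e_t=y-\mathcal A(\mathcal P_tX_\star)$. Under the true law and given $H_{t-1}$, the restriction of $\mathcal A$ to $\mathcal T_{t-1}^\perp$ is a Gaussian operator conditioned on

$$\mathcal A(\mathcal P_{t-1}^\perp X_\star)=e_{t-1}.$$

Before conditioning, the left side has density $\phi_{\beta_{t-1}}(e_{t-1})$ at this value. Given $\mathcal A|_{\mathcal D}$, it has density $\phi_{\beta_t}(e_t)$ there, provided $\beta_t>0$. By Bayes' rule, the conditional density of $\mathcal A|_{\mathcal D}$ relative to $\mathbb Q$ is the ratio of these two numbers, namely $\ell_t(X_\star)/\ell_{t-1}(X_\star)$. Induction completes the proof. ∎

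### A.2 A moment bound

**Lemma 4.** *Let $U$ be a uniformly random orthonormal $p$-frame in $\mathbb R^{d'}$, where $d'\ge d>p$. Let $P$ be a fixed projector of rank at most $D$. Then $\mathbb E\exp(\frac d8\|PU\|_F^2)\le2^{pD/2}$.*

*Proof.* Write a standard Gaussian $d'\times p$ matrix in polar form $G=US$. The factors are independent, and $\mathbb ES=aI$ by symmetry. We have $\mathbb E\operatorname{tr}S^2=pd'$ and $\mathbb E\operatorname{tr}S^4=pd'(d'+p+1)$. Hölder's inequality gives

$$a^2\ge\frac{d'^2}{d'+p+1}\ge\frac d2.$$

Since $\mathbb E[G\mid U]=aU$, Jensen's inequality bounds the required expectation by $\mathbb E\exp(\|PG\|_F^2/4)\le2^{pD/2}$. ∎

### A.3 Three likelihoods

Fix $j$ and $t$. For $\lambda=0,1,2$, put

$$\ell^{(\lambda)}=\ell_t\big(X_\star+(\lambda-1)w_jB_j\big).$$

Let $D=2rK\log n$, which bounds the rank of each block of $P_{t+1}$. We claim that

$$\mathbb E\Big[\frac{\ell^{(2)}}{\ell^{(1)}};\ \beta_t>0\Big]\le1,\qquad \mathbb E\Big[e^{dp\,h_j(t+1)/8}\,\frac{\ell^{(0)}}{\ell^{(1)}};\ \beta_t>0\Big]\le2^{pD/2}.$$

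In both expectations, Lemma 3(ii) cancels the denominator and changes the measure to $\mathbb Q$. The first bound is then Lemma 3(i). For the second, note that under $\mathbb Q$ neither $P_{t+1}$ nor $\ell^{(0)}$ depends on $U_j$. Integrate over $U_j$ by Lemma 4, and then apply Lemma 3(i).

Apply Markov's inequality to both bounds, each with failure probability $n^{-2}$. There are at most $K^2q\le n$ pairs $(j,t)$. Hence, with probability at least $1-2/n$, whenever the three likelihoods are positive,

$$\frac{dp}8\,h_j(t+1)\le\frac{pD}2\log2+4\log n+\log\frac{(\ell^{(1)})^2}{\ell^{(0)}\ell^{(2)}}.\tag{3}$$

By Lemma 1, outside a further event of probability $1/n$, we have $\|\mathcal A(Z)\|_2^2\le2\|Z\|_F^2$ for all $Z$ of rank at most $2r_\star$. The rest of the argument is deterministic.

Put $b_i=\|\mathcal P_tB_i\|_F^2$, so that $b_i\le\|P_tB_i\|_F^2+\|B_iP_t\|_F^2=2h_i(t)$. Because $P_t$ is block diagonal, the matrices $\mathcal P_tB_i$ are mutually orthogonal, and

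$$\beta_t=\sum_iw_i^2(1-b_i).$$

Assume that $h_j(t)\le1/14$, and set $x=w_j^2b_j/\beta_t$. Then $x\le b_j/(1-b_j)\le1/6$. The variance parameters of $\ell^{(0)},\ell^{(1)},\ell^{(2)}$ are

$$\beta_t(1+x),\qquad\beta_t,\qquad\beta_t(1-3x),$$

and all three are positive. Their arguments are $e+z$, $e$ and $e-z$, where

$$e=\mathcal A(\mathcal P_t^\perp X_\star),\qquad z=w_j\mathcal A(\mathcal P_tB_j).$$

The two matrices here have rank at most $2r_\star$. Thus $\|e\|^2\le2\beta_t$ and $\|z\|^2\le2x\beta_t$. Using $(1+x)(1-3x)\le1$ and the parallelogram law,

$$\frac2m\log\frac{(\ell^{(1)})^2}{\ell^{(0)}\ell^{(2)}}\le\frac{\|e+z\|^2+\|e-z\|^2}{\beta_t(1-3x)}-\frac{2\|e\|^2}{\beta_t}=\frac{6x\|e\|^2+2\|z\|^2}{\beta_t(1-3x)}\le32x.$$

Substituting into (3) gives

$$h_j(t+1)\le\frac{3D+32\log n}d+\frac{128m}{dp}\,x\le\nu+512sK^2x.$$

If also $h_l(t)\le1/14$, then $\beta_t\ge\frac67w_l^2$, so $x\le\frac73(w_j^2/w_l^2)h_j(t)$. Since $512\cdot\frac73<1200$, Lemma 2 follows. ∎

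## B Proof of Theorem 2

Work on the event of Lemma 2. The definition of $q$ gives $2\nu\Gamma^q\le1/14$. We show by induction on $j$, and then on $t$, that

$$h_j(t)\le2\nu\,\Gamma^{\max\{0,\ t-(j-1)q\}}\qquad(0\le t\le jq).$$

The bound holds at $t=0$, and its right side never exceeds $1/14$. There are two cases for the step from $t$ to $t+1$.

- If $t<(j-1)q$, then $h_{j-1}(t)\le1/14$. Lemma 2 with $l=j-1$ gives $h_j(t+1)\le\nu+h_j(t)/2\le2\nu$.
- If $t=(j-1)q+i$ with $0\le i<q$, Lemma 2 with $l=j$ gives $h_j(t+1)\le\nu+\nu\Gamma^{i+1}\le2\nu\Gamma^{i+1}$.

Thus $h_K(T+1)\le1/14$. Since $B_K$ has rank $p$, the matrix $Y$ of Section 4.1 satisfies $\|Y-w_KB_K\|_F\le2\|\widehat X-X_\star\|_F$. Also $P_{T+1}^\perp Y=0$. Therefore

$$\|\widehat X-X_\star\|_F\ge\tfrac12w_K\|P_{T+1}^\perp B_K\|_F=\tfrac12w_K\sqrt{1-h_K(T+1)}\ge\frac{0.48}\kappa .$$

As $\|X_\star\|_F\le1.01$, the theorem follows. ∎

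## C Proof of Theorem 3

Write $\Delta=\|X-X_\star\|_F$ for the current error. Let $\sigma_j$ be the singular values of $X_\star$, and call $\tau_j=\|X_\star-[X_\star]_j\|_F$, $0\le j\le r_\star$, its *tails*. By (1),

$$|\langle M(X)-X_\star,Z\rangle|\le\delta\Delta\|Z\|_F\qquad\text{if }\operatorname{rank}X,\ \operatorname{rank}Z\le r.\tag{4}$$

**Lemma 5.** *If no tail lies in $(\theta\Delta/8,\,3\Delta)$, then line 2 accepts $X''$.*

*Proof.* Let $V=\operatorname{row}(X)$ and $U=\operatorname{col}(X')$. Let $j$ be the least index with $\tau_j\le\theta\Delta/8$.

If $j\ge1$, then $\tau_{j-1}\ge3\Delta$, so $\sigma_j\ge2\Delta$. Since $\|X_\star P_V^\perp\|_F\le\Delta$, every unit vector in the row space of $[X_\star]_j$ lies within distance $1/2$ of $V$. Hence

$$\|P_U^\perp[X_\star]_j\|_F\le2\|P_U^\perp[X_\star]_jP_V\|_F.$$

This also holds for $j=0$. From $P_U^\perp X'=0$ and (4) we get $\|P_U^\perp X_\star P_V\|_F\le\delta\Delta$. Consequently $\|P_U^\perp X_\star\|_F\le2\delta\Delta+3\tau_j$.

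Next, (4) gives $\|X'-X_\star\|_F\le2\Delta$. Applying (4) at $X'$,

$$\|X''-X_\star\|_F\le\|P_U^\perp X_\star\|_F+2\delta\Delta\le4\delta\Delta+3\tau_j\le\theta\Delta/2.$$

The RIP now yields $\rho(X'')\le\theta\rho(X)$. ∎

**Lemma 6.** *Let $\operatorname{rank}Y\le a$ and $2a\le b\le n$. Suppose that $|\langle M-Y,Z\rangle|\le\mu\|Z\|_F$ whenever $\operatorname{rank}Z\le b$. Let $P$ project onto the range of $(MM^\top)^kM\Omega$, with $\Omega\in\mathbb R^{n\times b}$ standard Gaussian. For $0<\xi<1$, with probability at least $1-2\xi$,*

$$\|PM-Y\|_F\le3\mu\,(nb^4/\xi^3)^{1/(4k+2)}.$$

*Proof.* Let $\Omega_1$ be the $b\times b$ matrix of coordinates of $\Omega$ along the top $b$ right singular vectors of $M$. Halko et al. (2011, Theorems 9.1 and 9.2) give

$$\|P^\perp M\|\le\big(\|\Omega\|\,\|\Omega_1^{-1}\|\big)^{1/(2k+1)}\sigma_{b+1}(M).$$

By Markov's inequality, $\|\Omega\|^2\le nb/\xi$ with probability at least $1-\xi$. The distance from a row of $\Omega_1$ to the span of the others is distributed as $|N(0,1)|$. With probability at least $1-\xi$, all these distances exceed $\xi/b$. Their inverse squares sum to $\|\Omega_1^{-1}\|_F^2$, which is then at most $b^3/\xi^2$.

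Weyl's inequality gives $\sigma_{b+1}(M)\le\sigma_a(M-Y)\le\mu/\sqrt a$. With $S=\operatorname{row}(Y)$,

$$\|PM-Y\|_F\le\|P(M-Y)\|_F+\|(M-Y)P_S\|_F+\|P^\perp MP_S\|_F\le2\mu+\sqrt a\,\|P^\perp M\|.$$

Combining these bounds proves the lemma. ∎

**Proof of Theorem 3.** Apply Lemma 6 with $Y=X_\star$, $a=r_\star$, $b=r$, $\mu=\delta\Delta$ and $\xi=1/(20r)$. By the choice of $k$, a restart reduces the error to at most $3\theta^2\Delta$, except with conditional probability $1/(10r)$. Assume that this reduction occurs for each of the first $r_\star$ restarts. This event has probability at least $0.9$.

By Lemma 5, a restart at error $\Delta$ can be charged to a tail $\tau_j\in(\theta\Delta/8,3\Delta)$. The residual $\rho$ decreases from pass to pass, so by the RIP every later error $\Delta'$ satisfies $\Delta'\le4\theta^2\Delta$. Then $3\Delta'<\theta\Delta/8<\tau_j$, and the index $j$ is never charged again. There are thus at most $r_\star$ restarts.

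Every pass multiplies $\rho$ by at most $\theta$. Hence there are at most $N$ passes, and the RIP gives the claimed error at termination.

Finally, after $i$ passes, $\Delta\le2\theta^i\|X_\star\|_F$. Every positive tail is at least $\|X_\star\|_F/(\kappa\sqrt{r_\star})$. So no restart occurs once $i\ge N_\kappa$. Each restart costs $2k+2\le Q+3$ rounds, which gives the stated total. ∎

## D Proof of Theorem 4

### D.1 The lower bound in (a)

Take the largest $K\le r_\star$ for which the value $\kappa$ in Theorem 2 is at most $1/(3\epsilon)$. The choice $K=1$ qualifies, and every qualifying $K$ is at most $\Lambda$. Thus $\log\Gamma\le C\log(s\Lambda)$. Maximality gives

$$K\ge c\min\Big\{r_\star,\ 1+\frac{\log(1/\epsilon)}{\log(s\Lambda)}\Big\}.$$

Since $K\le10\log n$ and $n\ge C_1^4$ is large, we have $\Gamma\le n^{1/3}\le n/(2400rK^2\log n)$. Hence $q\ge\log n/(6\log\Gamma)$. Theorem 2 gives $T^\star\ge Kq$, as required.

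### D.2 The upper bound in (a)

We work at width $2r_\star$. Two rounds of width $r$ simulate one round of that width. By Lemma 1, we may assume the $(6r_\star,\delta)$-RIP with $\delta=C/\sqrt s\le10^{-6}$.

If $s\ge\Lambda$, then $\log(s\Lambda)\asymp\log s$, and Theorem 3 with $\theta=\delta^{1/3}$ gives (2). So assume $\Lambda>s\ge C_1$. We need a cheaper replacement for most restarts. Put

$$p=\lceil r_\star/\sqrt\Lambda\rceil,\qquad\zeta=\Lambda^{-1/5}.$$

By taking $C_1$ large, we make $\zeta$ and $p/r_\star$ as small as needed.

**A deflated RIP.** For subspaces $U,V$ of dimension at most $r_\star$, let $\mathcal T=\{Z:P_U^\perp ZP_V^\perp=0\}$. Let $\Pi$ project onto $\mathcal A(\mathcal T)^\perp\subseteq\mathbb R^m$. Set

$$\gamma=\frac m{m-\dim\mathcal T}\le2,\qquad\mathcal B=\sqrt\gamma\,\Pi\mathcal A.$$

Let $U_i^\star$ be the top $i$-dimensional left singular space of $X_\star$. Call $U$ *admissible* if, for some $0\le i\le r_\star$,

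$$P_U=P_{U_i^\star}+F+G,\qquad\operatorname{rank}F\le3p,\quad\|F\|\le1,\quad\|G\|\le5\zeta.$$

Define admissible $V$ in the same way, using right singular spaces. We claim that, with probability $1-O(e^{-cn})$, all admissible pairs satisfy

$$\big|\|\mathcal B(Z)\|_2^2-\|P_U^\perp ZP_V^\perp\|_F^2\big|\le C\zeta\|Z\|_F^2\qquad(\operatorname{rank}Z\le6p).\tag{5}$$

For a fixed pair, $\Pi$ depends only on $\mathcal A|_{\mathcal T}$. So $\mathcal B$ vanishes on $\mathcal T$, and on $\mathcal T^\perp$ it is a Gaussian operator with $m-\dim\mathcal T$ rows. Lemma 1 gives (5) with failure probability $2e^{-c\zeta^2m}$.

Write $F$ as a product of two contractions with inner dimension $3p$. The volume bound then shows that the admissible pairs have a $C\zeta$-net, in operator norm, whose cardinality has logarithm at most $Cnp\log(1/\zeta)$. This is at most $Cnr_\star\Lambda^{-1/2}\log\Lambda$, which is much smaller than $\zeta^2m\ge nr_\star\Lambda^{-2/5}$. A union bound proves (5) on the net.

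It remains to pass to a nearby pair $(U',V')$. Its subspaces have the same dimensions as $U,V$, and $\|P_{\mathcal T}-P_{\mathcal T'}\|\le C\zeta$. For $Z\in\mathcal T$, the RIP gives

$$\|\Pi'\mathcal A(Z)\|_2\le\|\mathcal A(P_{U'}^\perp ZP_{V'}^\perp)\|_2\le C\zeta\|\mathcal A(Z)\|_2.$$

The same holds with the pairs exchanged. Thus $\|\Pi-\Pi'\|\le C\zeta$, and (5) extends to all admissible pairs.

**The deflated step.** Given $X$, do the following.

1. Take the least $\hat\jmath$ with $\|X-[X]_{\hat\jmath}\|_F\le3\rho(X)$. Let $U,V$ be the column and row spaces of $[X]_{\hat\jmath}$. One round reveals $\mathcal A|_{\mathcal T}$, and hence $\Pi$.
2. Put $M=\gamma\mathcal A^*(\Pi y)$, and compute $PM$ as in Lemma 6 with $b=4p$ and $\xi=1/(40r_\star)$. Take the least $k$ for which $(nb^4/\xi^3)^{1/(4k+2)}\le\zeta^{-1/2}$.
3. Minimize $\rho(PM+Z)$ over $Z\in\mathcal T$, and return $X^+=[PM+Z]_{r_\star}$.

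This costs $O(\log n/\log\Lambda)$ rounds. Call $X$ *crowded* if at least $p$ of the tails $\tau_j$ lie in $(\zeta\Delta,2\Delta/\zeta)$.

**Lemma 7.** *Assume the RIP and (5). If $X$ is not crowded, then $\rho(X^+)\le\zeta^{1/4}\rho(X)$ with conditional probability at least $1-2\xi$.*

*Proof.* Let $j$ be the least index with $\tau_j\le\zeta\Delta$. Then $\|X-[X]_j\|_F\le(1+\zeta)\Delta$, so $\hat\jmath\le j$. Also $\|[X]_{\hat\jmath}-X_\star\|_F\le5\Delta$, so both $\|P_U^\perp X_\star\|_F$ and $\|X_\star P_V^\perp\|_F$ are at most $5\Delta$.

Put $i=\max\{j-p,0\}$. If $i\ge1$, the $p$ tails $\tau_i,\dots,\tau_{j-1}$ exceed $\zeta\Delta$. Since $X$ is not crowded, $\tau_i\ge2\Delta/\zeta$. Thus $p\sigma_i^2\ge\tau_i^2-\tau_j^2\ge\Delta^2/\zeta^2$, and

$$\|P_U^\perp P_{U_i^\star}\|_F\le5\zeta\sqrt p .$$

This bound is trivial for $i=0$. It yields a subspace $S\subseteq U_i^\star$, of codimension at most $p$, with $\|P_U^\perp P_S\|\le5\zeta$.

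The subspace $P_US$ has codimension at most $2p$ in $U$, and its projector is within $5\zeta$ of $P_S$. So $U$ is admissible. The same argument applies to $V$.

Define

$$Y_\star=P_U^\perp X_\star P_V^\perp,\qquad Y=P_U^\perp(P_{U_j^\star}-P_S)X_\star P_V^\perp.$$

Then $\operatorname{rank}Y\le2p$ and $\|Y\|_F\le5\Delta$. The difference $Y_\star-Y$ has rank at most $r_\star$ and Frobenius norm at most $25\zeta\Delta+\tau_j\le26\zeta\Delta$.

Now $M=\mathcal B^*\mathcal B(Y_\star)$. Apply the polarized form of (5) to $Y$, and the RIP to $Y_\star-Y$. This gives

$$|\langle M-Y,Z\rangle|\le C\zeta\Delta\|Z\|_F\qquad(\operatorname{rank}Z\le4p).$$

Lemma 6 therefore yields $\|PM-Y_\star\|_F\le C\sqrt\zeta\,\Delta$. The choice $Z=X_\star-Y_\star\in\mathcal T$ shows that the minimum in step 3 is at most $C\sqrt\zeta\,\Delta$. The RIP converts this to an error bound, and truncation at most doubles the error. Hence $\rho(X^+)\le C\sqrt\zeta\,\rho(X)\le\zeta^{1/4}\rho(X)$. ∎

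**Counting rounds.** Run Algorithm 1 with $\theta=1/100$ and one change. When line 2 rejects, first try the deflated step. Accept it if $\rho(X^+)\le\zeta^{1/4}\rho(X)$, and otherwise restart.

Since $\zeta^{1/4}\le\theta^2$, the charging argument of Appendix C still allows at most $r_\star$ rejections. There are thus at most $2r_\star$ applications of Lemma 6, and they all succeed with probability at least $0.9$. Three costs remain to be counted.

- Lines 1 and 2 use $O(\log(1/\epsilon))$ rounds in total.
- The number of accepted deflated steps is at most $r_\star$, and at most $O(1+\log(1/\epsilon)/\log\Lambda)$. Their total cost has the order in (2).
- Every other rejection occurs at a crowded iterate. The residual falls geometrically, so each tail lies in the crowding window during $O(\log\Lambda)$ passes. There are thus $O(r_\star\log\Lambda/p)=O(\sqrt\Lambda\log\Lambda)$ crowded passes, each costing $O(\log n)$ rounds.

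The right side of (2) is at least $c\Lambda\log n/\log^2\Lambda$. This dominates the third cost. It also dominates the first, because $\log(1/\epsilon)\le10\log n$. Part (a) follows.

### D.3 Part (b)

The hypotheses imply $\log s=o(\log n)$. Apply Theorem 2 with $K=r_\star$. Then $3\kappa\le s^{r_\star/2}\le1/\epsilon$ for large $s$, and $q=(1-o(1))\log n/\log s$. This gives the first lower bound. The choice $K=1$ has $\kappa=1$ and gives the second.

For the upper bounds, Lemma 1 supplies the $(3r,\delta)$-RIP with $\delta=C\sqrt{r/s}$. Apply Theorem 3 with $\theta=\delta^a$, where $a\in(0,1/3]$ is fixed. Then

$$N=o\Big(\frac{\log n}{\log s}\Big),\qquad Q=\frac{1+o(1)}{1-2a}\cdot\frac{\log n}{\log s}.$$

There are at most $r_\star$ restarts in general. For bounded $\kappa$, eventually $N_\kappa=1$, so there is at most one. Letting $a\downarrow0$ completes the proof. ∎
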